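# A One-Bit Rate Control Algorithm for Maximizing Total User Utility over Memoryless Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Kar, Sarkar and Tassiulas showed that sessions can maximize their total utility if each is told how many links on its path are congested. They left open whether less feedback permits deterministic convergence. We show that in their synchronous model, with the links unchanged, a session only needs to know whether some link on its path is congested. Each session must hold a private label, which it can derive from a unique identifier or draw once at random. For concave, nondecreasing, Lipschitz utilities and strictly feasible minimum rates, the transmitted rates converge to the optimal set without any knowledge of the network. If the sessions know bounds on slopes, rates, capacities and label spacing, then the utility loss and the link overload per session in slot $t$ are $O(\log\log t/t)$, with a constant that depends only on these bounds. Among deterministic local algorithms, no bound independent of the network size is better than order $1/t$. We also show that without labels, deterministic sessions need all the feedback bits of the original algorithm.**

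## I. Introduction

Sources of elastic traffic adapt their rates to the congestion they meet. Following Kelly [2], one asks that this adaptation maximize the sum of the users' concave utilities within the link capacities. Algorithms for this problem differ in how much they ask of the network. The fastest ones have each link maintain a real-valued price, and have the network report the sum of the prices along each path [4], [5].

Kar, Sarkar and Tassiulas [1] ask for much less. Their links only compare the present load with the capacity, and a session is told the number of overloaded links on its path. This takes $\lfloor\log_2\bar L\rfloor+1$ bits if paths have up to $\bar L$ links. Their main theorem states that a synchronous subgradient iteration driven by this count converges to the optimal rates. No rate of convergence is given. They also show that the iteration fails when the count is replaced by the OR of the link indicators, which is what a single congestion notification bit carries. Whether some other approach converges deterministically with fewer bits is left open [1, Section VI-B].

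In this paper we answer that question and obtain a nearly optimal rate of convergence. We keep the links of [1], the synchronous updates and the class of utilities, and change only what the sessions do. Each session adds to its rate a small parabolic ripple, whose peak is placed according to a private label. The load on a link then peaks at the mean of its users' labels, so *different links on a path become congested at different times*. The sessions thereby impose a time division on links that have no clock and no memory. The OR bit can then be used to measure each link separately.

The resulting algorithm converges under the assumptions of [1], with one feedback bit per slot and no knowledge of the network (Theorem 1). With suitable fixed parameters, its error is $O(\log\log t/t)$ in every slot (Theorem 2). This is within a factor $\log\log t$ of the rate known for real-valued prices and general concave utilities [4]. With a known error bound, restarts give geometric convergence for piecewise linear utilities (Theorem 3). We also prove that some way of breaking symmetry is necessary (Theorem 4), and that the bound of Theorem 2 is optimal up to the factor $\log\log t$ (Theorem 5).

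Section II states the problem, Section III gives the algorithm, and Section IV states the convergence results. Section V discusses the origin of the iteration and proves the lower bounds. Sections VI and VII cover related work and open questions. The convergence proofs are in the Appendix.

## II. Problem Statement

A set $S$ of $n$ sessions shares a set $L$ of links. Session $s$ uses the links in $L_s$. Link $l$ has capacity $c_l$ and carries the set $S_l$ of $n_l$ sessions. Session $s$ has a concave utility $U_s$ on its range of rates $[b_s,B_s]$. The problem is

$$\mathbf P:\qquad \max\ U(x)=\sum_{s\in S}U_s(x_s)\quad\text{subject to}\quad \sum_{s\in S_l}x_s\le c_l\ \ \forall l,\qquad x_s\in[b_s,B_s]\ \ \forall s. \tag{1}$$

We assume that $\mathbf P$ is feasible. Let $U^*$ be its value and $X^*$ its set of solutions.

Time is divided into slots $t=1,2,\dots$, which all sessions count from a common start. In slot $t$, session $s$ transmits at a rate $x_s(t)\in[b_s,B_s]$. It then receives the single bit

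$$\max_{l\in L_s}e_l(t),\qquad\text{where}\quad e_l(t)=\mathbf 1\Big(\sum_{s'\in S_l}x_{s'}(t)>c_l\Big). \tag{2}$$

We call the slot *marked* for $s$ if this bit is 1. No other communication takes place. One slot corresponds to one iteration of [1].

We make three reductions, none of which affects the problem or the bits (2). First, a session with $b_s=B_s$ is treated as constant traffic and subtracted from the capacities. Second, rates are measured from $b_s$, so that $b_s=0<B_s$ and $c_l$ is the capacity left over by the minimum rates. Third, we discard unused links, and among links with the same set $S_l$ we keep only one of least capacity. Thus distinct links have distinct sets $S_l$.

We measure the quality of a rate vector by

$$\operatorname{err}(x)=\max\Big\{0,\ \frac{U^*-U(x)}{n},\ \max_{l}\frac{\sum_{s\in S_l}x_s-c_l}{n_l}\Big\}. \tag{3}$$

Finally, each session holds a *label* $r_s\in[0,1]$, which it never transmits. Let $\mu_l=\frac1{n_l}\sum_{s\in S_l}r_s$. Two distinct links are *adjacent* if some session uses both.

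## III. A Distributed Algorithm

### A. An iterative optimization algorithm

The algorithm has four parameters: positive numbers $A,R,\sigma$ and an integer $P\ge4$. Set

$$D=5PR,\qquad H=8P^3R,\qquad K=10P^3R/\sigma,\qquad \gamma=A/(PR). \tag{4}$$

Note that $D+H\le K\sigma$.

Slots are grouped into *frames* $k=1,2,\dots$, and a superscript $k$ always denotes a frame. Each frame has $P$ *phases* of equal length. Session $s$ keeps a target rate $v_s^k$, an accumulator $Y_s^k$, and a reading $\lambda_{sj}^k\in[0,D]$ for each phase $j$. All sessions keep the counter $\tau_k=\tau_0+k$. Initially $v_s^0=\lambda_{sj}^0=Y_s^0=0$ and $\tau_0=K$.

The ripple of session $s$ in phase $j\in\{1,\dots,P\}$ is

$$w_{sj}=D+H\big[1-(u_j-r_s)^2\big],\qquad u_j=\frac{j-1/2}{P}. \tag{5}$$

In each slot of phase $j$ of frame $k$, the session picks a *test level* $\theta\in[0,D]$ and transmits at the rate

$$x_s=\min\Big\{B_s,\ \frac{Y_s^{k-1}+v_s^{k-1}+w_{sj}-\theta}{\tau_k}\Big\}. \tag{6}$$

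This is the running average of its target rates, perturbed by $O(1/k)$. The reason for choosing a parabola is the identity

$$\frac1{n_l}\sum_{s\in S_l}(u_j-r_s)^2=(u_j-\mu_l)^2+\frac1{n_l}\sum_{s\in S_l}(r_s-\mu_l)^2. \tag{7}$$

It shows that the ripples on link $l$ add up to a parabola with its peak at $\mu_l$.

The test levels are chosen by bisection on a grid that is fine near the previous reading and coarse far from it. In frame $k$, let

$$a_i=-a_{-i}=\frac{4R}{k}\Big(\Big(\frac54\Big)^i-1\Big)\quad(i\ge0),\qquad \theta_i=\big[\lambda_{sj}^{k-1}+a_i\big]_{[0,D]}\quad(|i|\le I_k). \tag{8}$$

Here $[\,\cdot\,]_{[0,D]}$ is the projection onto $[0,D]$, and $I_k$ is the least power of two with $a_{I_k-1}\ge D$. A phase lasts $m_k=\log_2(2I_k)$ slots. The number $m_k$ depends only on $P$ and $k$, is nondecreasing in both, and equals $\log_2\log(Pk)+O(1)$. The bisection, given in Figure 1, produces the new reading $\lambda_{sj}^k$.

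At the end of the frame, the session computes $p_s^k=\sum_{j=1}^P\lambda_{sj}^k$ and sets

$$v_s^k=\arg\max_{0\le v\le B_s}\Big\{U_s(v)-\gamma p_s^kv-2\gamma P\,(v-v_s^{k-1})^2\Big\},\qquad Y_s^k=Y_s^{k-1}+v_s^k. \tag{9}$$

### B. Distributed implementation

Figure 1 lists the work done by the links and the sessions. A session stores $O(P)$ numbers and solves one scalar problem per frame. It does not know which links it uses, how many there are, or who shares them.

> **Link $l$'s algorithm**
>
> If the load in the current slot exceeds $c_l$, set the congestion bit of the passing packets. Otherwise leave it as it is.
>
> **Session $s$'s algorithm in frame $k$**
>
> 1. For $j=1,\dots,P$:
>    - Set $\mathit{lo}=-I_k$ and $\mathit{hi}=I_k$.
>    - In each of $m_k$ slots, let $i=(\mathit{lo}+\mathit{hi})/2$ and transmit at the rate (6) with $\theta=\theta_i$. If the slot is marked, set $\mathit{lo}=i$. Otherwise set $\mathit{hi}=i$.
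>    - Set $\lambda_{sj}^k=\theta_{\mathit{lo}}$.
> 2. Update $v_s$ and $Y_s$ by (9).

Fig. 1. Link and session algorithms

If nothing is known about the network, the sessions let the parameters grow. They proceed in *stages* $g=4,5,\dots$, where stage $g$ has a prescribed number $N_g\ge1$ of frames and uses

$$A=R=P=g,\qquad \sigma=1/g,\qquad\text{so that}\quad K=10g^5.$$

At the start of a stage, a session keeps its accumulator, adds $K$ to the counter $\tau$, and resets $k$, $v_s$ and $\lambda_{sj}$ to zero. Before the first stage, $Y_s=\tau=0$. We call this the *staged algorithm*.

## IV. Convergence Analysis

### A. Assumptions

*Assumption 1: (Bounded slope)* Each $U_s$ is concave, nondecreasing and Lipschitz on $[0,B_s]$.

*Assumption 2: (Interior point)* After the reductions of Section II, $c_l>0$ for every $l$.

*Assumption 3: (Distinct means)* $\mu_l\ne\mu_{l'}$ whenever $l$ and $l'$ are adjacent.

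The first two follow from the assumptions of [1]. We do not need differentiability, a positive lower bound on the slopes, or a unique optimum.

We call the parameters $(A,R,\sigma,P)$ *valid* if every $U_s$ is $A$-Lipschitz and

$$\sigma\le B_s\le R\ \ \forall s,\qquad c_l\ge\sigma n_l\ \ \forall l,\qquad |\mu_l-\mu_{l'}|\ge 2/P\ \text{ for all adjacent } l,l'. \tag{10}$$

Under Assumptions 1–3, the parameters of stage $g$ are valid for all large $g$.

Assumption 3 restricts the labels and not the network, as the next proposition shows. Let $M=\max_l n_l$ and $\bar L=\max_s|L_s|$.

**Proposition 1:** On every network, the following hold.

(a) If the sessions have distinct positive integer identifiers $i_s$, the labels $r_s=\exp(-i_s)$ satisfy Assumption 3.

(b) Independent uniform labels satisfy Assumption 3 almost surely. They satisfy the last condition of (10) with probability at least $1-2nM\bar L^2/P$.

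(c) Labels can be assigned so that the last condition of (10) holds with $P=8M^3\bar L^2$, whatever the value of $n$.

### B. Convergence with growing parameters

Let $\rho(x,X^*)$ be the distance from $x$ to $X^*$ in the maximum norm.

**Theorem 1:** Let $\omega(t)=O(\log t)$ be any function tending to infinity, however slowly. There are stage lengths $N_g$, depending only on $\omega$, such that on every instance satisfying Assumptions 1–3 the staged algorithm has

$$\operatorname{err}(x(t))=O\Big(\frac{\omega(t)\log\log t}{t}\Big)\qquad\text{and}\qquad\lim_{t\to\infty}\rho(x(t),X^*)=0.$$

The implied constant depends on the instance and the labels.

With the labels of Proposition 1(a), the algorithm is fully deterministic. Theorem 1 therefore gives the conclusion of the main theorem of [1] with one bit in place of the count, and adds a rate.

### C. Convergence with constant parameters

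**Theorem 2:** Suppose that Assumption 1 holds and that the algorithm of Section III-A is run with valid parameters. If slot $t$ lies in frame $k$, then

$$\frac{U^*-U(x(t))}{n}\le\frac{(K+7)AR}{K+k}\le\frac{11AR^2P^4}{\sigma}\cdot\frac{m_t}{t}, \tag{11}$$

$$\max_l\frac{\sum_{s\in S_l}x_s(t)-c_l}{n_l}\le\frac{6PR}{K+k}\le 6RP^2\cdot\frac{m_t}{t}. \tag{12}$$

Hence $\operatorname{err}(x(t))=O(\log\log t/t)$, with a constant that depends only on $(A,R,\sigma,P)$. Moreover, the load of every link, averaged over any one frame, is at most its capacity.

These bounds apply to the rates actually transmitted in every slot, including the ripples and the tests. With the labels of Proposition 1(c), the parameter $P$ depends only on $M$ and $\bar L$, so the bounds do not deteriorate as the network grows. With random labels, Proposition 1(b) requires $P$ to grow linearly in $n$.

### D. Convergence under an error bound

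Suppose that for some $\kappa>0$ and $q\ge1$,

$$\rho(x,X^*)^q\le\kappa\operatorname{err}(x)\qquad\text{for all }x\in\prod_s[0,B_s]. \tag{13}$$

For piecewise linear utilities, (13) holds with $q=1$. This follows from Hoffman's theorem [16], which bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. For strongly concave utilities, (13) holds with $q=2$, because the Lagrangian at an optimal multiplier is strongly concave and is maximized at the optimum.

**Theorem 3:** Suppose that Assumption 1 and (13) hold, and that the sessions know $\kappa$, $q$, $M$ and valid parameters. Then the algorithm can be restarted on a fixed schedule, still using only the bits (2), so that

$$\rho(x(t),X^*)=\begin{cases}O(\exp(-ct))\ \text{ for some }c>0,&q=1,\\[2pt] O\big((\log\log t/t)^{1/(q-1)}\big),&q>1.\end{cases}$$

## V. Discussion

### A. The iteration of Yu and Neely

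The update (9) is modelled on the method of Yu and Neely [4], which is related to that of Chambolle and Pock [6]. There a link keeps a virtual queue and announces its length plus the latest excess load. The sessions take a proximal step against these prices, and the running average converges at the rate $O(1/t)$.

Our links cannot keep a queue. However, when the sessions transmit their running averages, the present excess load of a link is its accumulated excess divided by $\tau_k$. The queue is thus held by the sessions collectively, and the link's comparator gives access to it. We show that the ripple lets the sessions read it through an OR (Lemma 3). We also show that a reading whose error is a fixed fraction of its latest change, plus $O(1/k)$, preserves the rate (Lemma 4). This is why $O(\log\log k)$ tests per phase are enough.

### B. Sessions without labels

The counterexample in [1] concerns one particular algorithm with OR feedback. Its symmetry argument extends to all deterministic algorithms and all feedback alphabets smaller than that of the count.

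Let a session whose path has $\bar L$ links receive $f(e_{l_1},\dots,e_{l_{\bar L}})$, where $f$ is any fixed function of the indicators in path order. Call an algorithm *anonymous* if all sessions apply the same deterministic rule to their own utility, rate range, path length and feedback history. Since $f$ may count duplicate links, we do not apply the third reduction of Section II here.

**Theorem 4:** Suppose that $f$ takes at most $\bar L$ values. Then every anonymous algorithm fails to converge to the optimum on some instance with paths of $\bar L$ links, linear utilities, positive capacities and a unique optimum. Hence anonymous algorithms need $\lfloor\log_2\bar L\rfloor+1$ feedback bits, exactly the number used in [1].

*Proof:* There are $0\le i<i'\le\bar L$ with $f(1^i0^{\bar L-i})=f(1^{i'}0^{\bar L-i'})$. Give every session the utility $U_s(x)=x$ on $[0,1]$. Extend each path below to length $\bar L$ by appending private links of capacity 2, which are never congested.

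If $i=0$, take one session crossing $i'$ links of a common capacity $c\in\{1/3,2/3\}$. Its feedback is constant, so its rates do not depend on $c$. They cannot converge to the optimum $c$ in both cases.

If $i\ge1$, take a ring of $i'$ links of capacity $i$. Session 0 crosses all of them. For $1\le s\le i'$, session $s$ crosses $i$ consecutive links starting at link $s$. Each ring link carries $i+1$ sessions. When all rates are equal, all ring indicators are equal, so all sessions get the same feedback. By induction, the rates are equal in every slot.

Adding the ring constraints gives $i\sum_{s\ge1}x_s+i'x_0\le ii'$, and so $U(x)\le i'-(i'/i-1)x_0$. The unique optimum is therefore $x_0=0$ and $x_s=1$ for $s\ge1$. Vectors with equal coordinates cannot converge to it. □

### C. Optimality of the rate

Call an algorithm *local* if, in each slot, the sessions choose their rates and send messages to the links on their paths, and the links then reply to their sessions. Messages, memory and computation are unrestricted. The topology, capacities and labels may be public, but each utility is initially known only to its session.

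**Theorem 5:** For every deterministic local algorithm and every $t\ge1$, there is an instance with linear utilities, for which $(A,R,\sigma,P)=(1,1,\frac12,4)$ is valid, such that

$$\operatorname{err}(x(t))\ge\frac1{16(t+2)}.$$

*Proof:* Let $n=2\nu+1$ be the odd number in $\{t+1,t+2\}$. For $1\le s<n$, sessions $s$ and $s+1$ share a link of capacity 1. All rates lie in $[0,1]$, and

$$U(x)=\tfrac12x_1+x_2+\dots+x_{n-1}+\beta x_n,\qquad\beta\in\{\tfrac14,\tfrac34\}.$$

The labels $0,0,1,1,0,0,\dots$ make the stated parameters valid. Information advances by at most one session per slot and $t\le n-1$, so $x_1(t)$ does not depend on $\beta$.

Suppose that $x=x(t)$ has error at most $\varepsilon$ for both values of $\beta$. By pairing consecutive sessions, both $x_1+\dots+x_{n-1}$ and $x_2+\dots+x_n$ are at most $\nu(1+2\varepsilon)\le\nu+n\varepsilon$. Combining these with weights $1-\beta$ and $\beta$ gives

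$$U^*-n\varepsilon\le U(x)\le\nu+n\varepsilon+(\beta-\tfrac12)x_1.$$

For $\beta=1/4$, serving the even sessions shows that $U^*\ge\nu$, so $x_1\le8n\varepsilon$. For $\beta=3/4$, serving the odd sessions shows that $U^*\ge\nu+1/4$, so $1-x_1\le8n\varepsilon$. Hence $\varepsilon\ge1/(16n)$. □

The instance grows with $t$, so Theorem 5 concerns bounds that are independent of the network size, like those of Theorem 2. For such bounds, replacing one bit and memoryless links by unlimited local communication can gain at most a factor of order $\log\log t$.

## VI. Related Work

Low and Lapsley [3] introduced dual gradient flow control with real-valued link prices. Beck et al. [5] obtained an $O(1/t)$ rate for strongly concave utilities, and Yu and Neely [4] obtained an $O(1/t)$ rate for general concave ones. These methods keep state at the links and send real numbers to the sessions. They do not need labels, and they avoid our factor $\log\log t$.

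Prices can also be encoded in one or two bits per packet. Adler et al. [9] study probabilistic marking, and Thommes and Coates [10] give a deterministic scheme that spreads quantized prices over many packets. In both, the routers compute prices and take part in the encoding. Our links do neither.

Feedback by a single congestion bit goes back to Ramakrishnan and Jain [8]. Wirth et al. [11] use a capacity signal to optimize long-run average allocations of a single resource, by a randomized AIMD rule. Alam et al. [12] give a derandomized scheme for several resources, with a separate signal for each resource. Our sessions see only the OR over a path, and their instantaneous rates converge. We know of no earlier deterministic algorithm that solves $\mathbf P$ on general networks from the feedback (2).

Quantized optimization methods, such as those of Magnússon et al. [13], Michelusi et al. [14], and Doostmohammadian and Pequito [15], assume that each transmitter encodes its own message and that receivers can tell the messages apart. The idea of quantizing the change in a variable on a nonuniform grid is taken from this literature; see in particular [14].

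Several other ingredients have precedents. Private periodic perturbations are used in extremum seeking, where they serve to estimate gradients [20]. The queue bound in Lemma 2 follows a standard argument [7], and Theorem 3 uses the usual restart principle [17]. Theorem 4 extends the example of [1] by a symmetry argument in the manner of Angluin [18]. Theorem 5 is a locality argument in the manner of Linial [19].

## VII. Conclusions and Future Work

For synchronous sessions with labels, the OR of memoryless congestion indicators is enough to maximize total utility. It achieves, up to a factor $\log\log t$, the best rate that a deterministic local algorithm can guarantee independently of the network size. Deterministic sessions without labels need as many bits as the count of [1] occupies.

Our results are theoretical, and we report no experiments. The constant in (11) grows as $P^4$ and would have to be reduced for practical use. Like the theorems of [1], ours assume synchronous updates and exact comparisons of load with capacity. It remains open whether the time division survives clock drift and measurement noise, and whether the factor $\log\log t$ can be removed.

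## Appendix

We analyze a run of the algorithm with valid parameters and $v^0=\lambda^0=0$. To cover the staged algorithm, we allow general initial values $Y^0$ and $\tau_0$. For each link $l$ and phase $j$, define

$$d_l^k=\frac{\sum_{s\in S_l}v_s^k-c_l}{n_l},\qquad Z_l^k=\frac{\sum_{s\in S_l}Y_s^k-\tau_kc_l}{n_l},$$

$$z_{lj}^k=Z_l^k+\frac1{n_l}\sum_{s\in S_l}w_{sj},\qquad y_{lj}^k=z_{lj}^{k-1}+d_l^{k-1}.$$

Then $Z_l^k=Z_l^{k-1}+d_l^k$, and therefore

$$z_{lj}^k=z_{lj}^{k-1}+d_l^k=y_{lj}^k+(d_l^k-d_l^{k-1}). \tag{14}$$

We use two conditions on the initial values:

$$\text{(S1)}\quad 0\le Y_s^0\le\tau_0B_s-(D+H)\ \ \forall s,\qquad\qquad\text{(S2)}\quad Z_l^0\le-(D+H)\ \ \forall l.$$

Both hold for $Y^0=0$ and $\tau_0=K$, by (10) and $D+H\le K\sigma$.

Since $D\le w_{sj}\le D+H$, condition (S1) puts the numerator in (6) between $Y_s^{k-1}$ and $\tau_kB_s$. The minimum in (6) is then attained by the fraction. Thus, in every slot of phase $j$ of frame $k$,

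$$x_s\ge\frac{Y_s^{k-1}}{\tau_k},\qquad\qquad\frac{\sum_{s\in S_l}x_s-c_l}{n_l}=\frac{y_{lj}^k-\bar\theta_l}{\tau_k}, \tag{15}$$

where $\bar\theta_l\in[0,D]$ is the mean of the test levels that the sessions in $S_l$ use in that slot.

We prove five lemmas and then the theorems.

**Lemma 1:** Run the bisection of frame $k$ from a previous reading $\lambda\in[0,D]$. Suppose that, for some real $y$, a test at level $\theta$ is marked exactly when $y>\theta$. Let $\lambda^+$ be the new reading. Then $\lambda^+=0$ if $y\le0$, $\lambda^+=D$ if $y>D$, and $\lambda^+<y$ if $\lambda^+>0$. Moreover, for all $\lambda'\in[0,D]$,

$$(\lambda'-\lambda^+)(y-\lambda^+)\le|\lambda'-\lambda^+|\Big(\frac{|\lambda^+-\lambda|}{4}+\frac Rk\Big). \tag{16}$$

*Proof:* Write $I=I_k$. We have $\theta_{-I}=0$ and $\theta_{I-1}=\theta_I=D$, and the bisection ends with $\mathit{hi}=\mathit{lo}+1$. If $y\le0$, no test is marked and $\mathit{lo}=-I$. If $y>D$, every test is marked and $\mathit{lo}=I-1$. In both cases the left side of (16) is nonpositive. If $\lambda^+>0$, then $\mathit{lo}$ was set by a marked test, so $\lambda^+<y$.

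Now let $0<y\le D$. Then $\theta_{\mathit{lo}}\le y\le\theta_{\mathit{lo}+1}$, so it suffices to show that

$$\theta_{i+1}-\theta_i\le|\theta_i-\lambda|/4+R/k\qquad(-I\le i<I).$$

We may assume that $\theta_i<\theta_{i+1}$. By (8), $a_{i+1}-a_i=a_i/4+R/k$ for $i\ge0$. If $i\ge0$, then $\theta_i<D$, so $\theta_i=\lambda+a_i$ and the bound follows. If $i<0$, then $\theta_{i+1}>0$, so $\theta_{i+1}=\lambda+a_{i+1}$. The gap is then at most $|\theta_{i+1}-\lambda|/4+R/k$, and $|\theta_{i+1}-\lambda|\le|\theta_i-\lambda|$. □

**Lemma 2:** Assume (S1). If $y_{lj}^k>D$ for some $j$, then $v_s^k=0$ for all $s\in S_l$. If (S2) also holds, then $y_{lj}^k\le6PR$ for all $l,j,k$.

*Proof:* Suppose that $y_{lj}^k>D$. By (15), link $l$ is congested throughout phase $j$, whatever the test levels. Each $s\in S_l$ therefore obtains $\lambda_{sj}^k=D$, so $\gamma p_s^k\ge\gamma D=5A$. For $v>0$, the objective in (9) at $v$ minus its value at 0 is at most

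$$Av-5Av+4\gamma PRv-2\gamma Pv^2=-2\gamma Pv^2<0.$$

Hence $v_s^k=0$.

Under (S2), $z_{lj}^0\le0$. If $y_{lj}^k>D$, then $d_l^k=-c_l/n_l<0$ and $z_{lj}^k<z_{lj}^{k-1}$. Otherwise (14) gives $z_{lj}^k\le D+R$. By induction, $z_{lj}^k\le D+R$ for all $k$. Since $d_l^{k-1}\le R$, we get $y_{lj}^k\le D+2R\le6PR$. □

Lemmas 3–5 assume both (S1) and (S2). We say that link $l$ *owns* phase $j$ if $|u_j-\mu_l|<1/P$. By (10), adjacent links never own the same phase. Thus each phase is owned by at most one link on any given path.

**Lemma 3:** In every frame $k$, the following hold.

(a) A link is never congested in a phase that it does not own. Its load averaged over the frame is at most its capacity.

(b) If no link in $L_s$ owns $j$, then $\lambda_{sj}^k=0$.

(c) If $l$ owns $j$, all sessions in $S_l$ have the same reading $\lambda_{lj}^k$ in phase $j$. It is the reading of Lemma 1 with $\lambda=\lambda_{lj}^{k-1}$ and $y=y_{lj}^k$.

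*Proof:* By (7), $y_{lj}^k=C_l^k-H(u_j-\mu_l)^2$, where $C_l^k$ does not depend on $j$. Some $u_j$ lies within $1/(2P)$ of $\mu_l$. Lemma 2, applied to that phase, gives

$$C_l^k\le6PR+\frac{H}{4P^2}=8PR=\frac{H}{P^2}.$$

If $l$ does not own $j$, it follows that $y_{lj}^k\le0$, and by (15) the link is not congested in phase $j$.

The mean of $(u_j-\mu_l)^2$ over $j$ is at least the variance of the points $u_j$. This variance is $(P^2-1)/(12P^2)$, which is at least $1/P^2$ because $P\ge4$. Hence the mean of $y_{lj}^k$ over $j$ is nonpositive. Since the phases have equal length, (15) completes the proof of (a).

In case (b), no slot of phase $j$ is marked for $s$, so $\lambda_{sj}^k=\theta_{-I_k}=0$.

In case (c), let $s\in S_l$. No other link in $L_s$ owns $j$, so by (a) the bit that $s$ receives in phase $j$ equals $e_l$. All sessions in $S_l$ thus receive the same bits in phase $j$ of every frame. They start from the same reading 0, so by induction they always use a common test level $\theta$ in this phase. By (15), the slot is marked exactly when $y_{lj}^k>\theta$. □

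**Lemma 4:** If $l$ owns $j$, then for every $N\ge1$,

$$-\sum_{k=1}^N\lambda_{lj}^kd_l^k\le4R^2+2\sum_{k=1}^N(d_l^k-d_l^{k-1})^2.$$

*Proof:* We omit the subscripts. Put

$$\delta^k=\lambda^k-\lambda^{k-1},\qquad h^k=d^k-d^{k-1},\qquad W^k=\lambda^kz^k-\tfrac12(\lambda^k)^2.$$

Then $W^0=0$, and (14) gives

$$W^k-W^{k-1}=\lambda^kd^k+\delta^k(z^{k-1}-\lambda^{k-1})-\tfrac12(\delta^k)^2. \tag{17}$$

Since $y^1=z^0-c_l/n_l<0$, we have $\delta^1=0$. For $k\ge2$, write $z^{k-1}=y^{k-1}+h^{k-1}$ and apply (16) to frame $k-1$ with $\lambda'=\lambda^k$. This gives

$$\begin{aligned}\delta^k(z^{k-1}-\lambda^{k-1})&\le|\delta^k|\Big(\frac{|\delta^{k-1}|}{4}+\frac{R}{k-1}+|h^{k-1}|\Big)\\&\le\tfrac38(\delta^k)^2+\tfrac18(\delta^{k-1})^2+\frac{2R^2}{(k-1)^2}+2(h^{k-1})^2.\end{aligned}$$

The second step uses $ab/4\le(a^2+b^2)/8$ once and $ab\le a^2/8+2b^2$ twice.

Now sum (17) over $k\le N$. The terms in $\delta$ have a nonpositive total, and $\sum_{i\ge1}i^{-2}<2$. Therefore

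$$W^N\le\sum_{k=1}^N\lambda^kd^k+4R^2+2\sum_{k=1}^{N-1}(h^k)^2.$$

If $\lambda^N=0$, then $W^N=0$. Otherwise $y^N>\lambda^N$ by Lemma 1, so $W^N\ge\frac12(\lambda^N)^2+\lambda^Nh^N$. In both cases $W^N\ge-\frac12(h^N)^2$, and the lemma follows. □

**Lemma 5:** For every $N\ge1$, $\ \sum_{k=1}^N\big(U^*-U(v^k)\big)\le6nAR$.

*Proof:* Fix $x^*\in X^*$, and let $\|\cdot\|$ be the Euclidean norm. Let $\mathcal O$ be the set of pairs $(l,j)$ such that $l$ owns $j$. By Lemma 3, $p_s^k$ is the sum of $\lambda_{lj}^k$ over the pairs in $\mathcal O$ with $l\in L_s$. Since $x^*$ is feasible and the readings are nonnegative,

$$p^k\cdot(v^k-x^*)\ge\sum_{(l,j)\in\mathcal O}n_l\lambda_{lj}^kd_l^k.$$

For each $s$, at most $P$ pairs in $\mathcal O$ have $l\in L_s$. Also $n_l(d_l^k-d_l^{k-1})^2\le\sum_{s\in S_l}(v_s^k-v_s^{k-1})^2$, by the Cauchy–Schwarz inequality. Multiplying the inequality of Lemma 4 by $n_l$ and summing over $\mathcal O$, we obtain

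$$-\sum_{k=1}^Np^k\cdot(v^k-x^*)\le4nPR^2+2P\sum_{k=1}^N\|v^k-v^{k-1}\|^2. \tag{18}$$

The objective in (9) is $4\gamma P$-strongly concave. Its maximum therefore exceeds its value at $x_s^*$ by at least $2\gamma P(v_s^k-x_s^*)^2$. Summing over $s$ gives

$$\begin{aligned}U^*-U(v^k)\le{}&-\gamma\,p^k\cdot(v^k-x^*)-2\gamma P\|v^k-v^{k-1}\|^2\\&+2\gamma P\big(\|v^{k-1}-x^*\|^2-\|v^k-x^*\|^2\big).\end{aligned}$$

Sum over $k$ and use (18). The terms $\|v^k-v^{k-1}\|^2$ cancel, and what remains is at most

$$4\gamma nPR^2+2\gamma P\|x^*\|^2\le6\gamma nPR^2=6nAR.\qquad\square$$

**Proof of Theorem 2:** Here $\tau_k=K+k$. The vector $Y^{k-1}/\tau_k$ is the weighted mean of $v^1,\dots,v^{k-1}$, each with weight 1, and of the zero vector, with weight $K+1$. By (15), monotonicity, concavity and Lemma 5,

$$U^*-U(x(t))\le\frac{\sum_{i<k}\big(U^*-U(v^i)\big)+(K+1)\big(U^*-U(0)\big)}{K+k}\le\frac{(K+7)\,nAR}{K+k}.$$

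The first inequality in (12) follows from (15) and Lemma 2. Since $k\le t$, we have $t\le kPm_k\le kPm_t$, so $1/k\le Pm_t/t$. Together with $K+7\le11P^3R/\sigma$, this gives the remaining inequalities in (11) and (12). The statement about frame averages is part of Lemma 3(a). □

**Proof of Theorem 1:** Choose $N_g$ so that $\omega(t)\ge(g+1)^7$ for all $t\ge N_g$. Let $g_0$ be such that the parameters of every stage $g\ge g_0$ are valid. We first show that all late stages start from values satisfying (S1) and (S2).

Each frame adds at most $B_s$ to $Y_s$ and adds 1 to $\tau$, so $0\le Y_s\le\tau B_s$ at all times. At the start of a stage $g\ge g_0$, the counter $\tau$ grows by $K$, and $KB_s\ge D+H$. Hence (S1) holds for all these stages.

Consider a frame $k$ of such a stage. If $Z_l^{k-1}+d_l^{k-1}>0$, then $y_{lj}^k>D$ for every $j$, and the first part of Lemma 2 gives $Z_l^k<Z_l^{k-1}$. Otherwise $Z_l^k\le d_l^k-d_l^{k-1}\le\max_sB_s$. An increase of $\tau$ between stages only lowers $Z_l$. So from stage $g_0$ on, every $Z_l$ stays below a constant $C_0$. At the start of a stage $g>g_0$, we therefore have

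$$Z_l^0\le C_0-10g^5c_l/n_l,\qquad\text{while}\qquad D+H\le10g^4.$$

Thus (S2) holds in all stages from some $g_1>g_0$ on.

Let slot $t$ lie in a stage $g\ge g_1$, and let $F$ be the total number of frames begun so far. The current counter satisfies $F\le\tau\le F+10g^6$. The accumulator used in (6) is the sum of the $F-1$ target vectors computed so far.

The stages before $g_1$ contribute a constant to the sum of $U^*-U(v)$ over these vectors. By Lemma 5, each stage $g'$ with $g_1\le g'\le g$ contributes at most $6n(g')^2$. The averaging argument in the proof of Theorem 2, with weight at most $10g^6+1$ on the zero vector, now gives

$$U^*-U(x(t))=O(g^6/F).$$

By (15) and Lemma 2, the overload per session is at most $6g^2/F$ on every link.

Since $g\le t+3$, every frame so far has $O(g\log\log t)$ slots. Hence $1/F=O(g\log\log t/t)$, and $\operatorname{err}(x(t))=O(g^7\log\log t/t)$. Since $t\ge N_{g-1}$, we have $g^7\le\omega(t)$, which proves the rate.

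Finally, the vectors $x(t)$ lie in a compact box and $\operatorname{err}(x(t))\to0$. Every limit point is therefore feasible and has utility at least $U^*$. Hence $\rho(x(t),X^*)\to0$. □

**Proof of Theorem 3:** By Theorem 2 and (13), after a known number of frames the transmitted vector $\hat x$ satisfies $\rho(\hat x,X^*)\le\sigma$. We show how to halve this bound repeatedly.

Suppose that $|\hat x_s-x_s^*|\le\eta\le\sigma$ for all $s$ and some $x^*\in X^*$. Each session restricts its range to

$$[b_s',B_s']=[0,B_s]\cap[\hat x_s-2\eta,\ \hat x_s+2\eta].$$

The new box contains $x^*$, so the optimal value and the function $\operatorname{err}$ are unchanged. Its sides have lengths between $\eta$ and $4\eta$, and all its points are within $3\eta$ of $x^*$.

We have $b_s'\le\max\{0,x_s^*-\eta\}$. If $b_s'>0$ for some $s\in S_l$, then $\sum_{s\in S_l}b_s'\le c_l-\eta$ because $x^*$ is feasible. Otherwise the same inequality follows from $c_l\ge\sigma\ge\eta$. So, with rates measured from $b'$, the parameters $(A,4\eta,\eta/M,P)$ are valid for the restricted problem. For these parameters $K=40P^3M$, which does not depend on $\eta$.

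Start the algorithm afresh on the restricted problem. By Theorem 2, the error in frame $N$ is at most $C\eta/N$, where $C$ is a known function of $A$, $P$ and $M$. Take $N=\lceil2^qC\kappa\,\eta^{1-q}\rceil$. By (13), the last vector transmitted is within $\eta/2$ of $X^*$. It becomes the next $\hat x$, and $\eta$ is halved.

If $q=1$, all these runs have the same length, and the convergence is geometric. If $q>1$, the run with radius $\eta$ occupies slots $t$ with

$$\Omega(\eta^{1-q})\le t\le O\big(\eta^{1-q}\log\log(1/\eta)\big)\qquad(\eta\to0).$$

Hence $\eta^{q-1}=O(\log\log t/t)$. Since $\rho(x(t),X^*)\le3\eta$ throughout the run, the theorem follows. □

**Proof of Proposition 1:** For adjacent links $l$ and $l'$,

$$\mu_l-\mu_{l'}=\sum_s\Big(\frac{\mathbf 1(s\in S_l)}{n_l}-\frac{\mathbf 1(s\in S_{l'})}{n_{l'}}\Big)r_s.$$

The coefficients are rational, and each nonzero coefficient has absolute value at least $1/M^2$. Since $S_l\ne S_{l'}$, some coefficient has absolute value at least $1/M$.

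(a) Distinct integer powers of the transcendental number $\exp(-1)$ are linearly independent over the rationals. Hence the sum is nonzero.

(b) Condition on all labels except one whose coefficient is at least $1/M$ in absolute value. The sum vanishes with probability 0, and it has absolute value below $2/P$ with probability at most $4M/P$. There are at most $n\bar L^2/2$ adjacent pairs, and a union bound completes the proof.

(c) Assign the labels one at a time. Charge each adjacent pair to the last session that has a nonzero coefficient in its sum. A pair charged to $s$ contains a link of $L_s$, so at most $M\bar L^2$ pairs are charged to $s$. Given the earlier labels, each of these pairs rules out an interval of values of $r_s$ of length at most $4M^2/P$. For $P=8M^3\bar L^2$, these intervals cover at most half of $[0,1]$, so a suitable $r_s$ exists. □
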